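# Limits of Data Programming: Exclusive Dependencies Can Make Identifiable Label Models Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Data programming replaces hand labels with noisy labeling functions whose accuracies are learned from unlabeled data. For dependent labeling functions, Ratner et al. obtain the supervised rate $\tilde O(\epsilon^{-2})$ by assuming that the votes nearly determine the label. We show that this assumption cannot be replaced by identifiability. We study one-sided labeling functions, each 80–90% accurate when it votes alone, whose only dependencies are exclusive ones. Some exclusions are exact, so that at most three functions vote on any example.

This class contains identifiable models with $m$ functions for which excess error below $\epsilon\le 1/400$ requires $\frac18(20\epsilon)^{-2^{m/2-1}}$ unlabeled examples in the worst case, although $O(m/\epsilon^2)$ labeled examples suffice. An exponent of $2^{O(m)}$ suffices for every identifiable model in the class. The class also contains models for which polynomially many unlabeled examples suffice, yet no polynomial-time learner reaches excess error $0.01$ from unlabeled data unless NP = RP. Under the randomized Exponential Time Hypothesis, efficient learners need $\Omega(m)$ hand labels to reach a small constant excess error on these models. In contrast, if at most two functions vote on any example, every identifiable model in the class can be learned from unlabeled data in polynomial time.

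## 1 Introduction

Hand labels are often the most expensive input to a learning system. *Data programming* [1] tries to do without them. The user writes $m$ labeling functions, each of which votes on some examples and abstains on the rest, and declares the dependencies among them. A generative model is fitted to the votes on unlabeled data, and its posterior supplies the training labels.

The main guarantee for dependent functions is Theorem 2 of [1]. It gives excess risk $\tilde O(n^{-1/2})$ from $n$ unlabeled examples, apart from the error of the final regression step. Its authors read this as evidence that dependencies cost computation but not statistical efficiency. The theorem concerns a model with $M$ factors whose Fisher information from *labeled* data is at least $2c$, and its key hypothesis is

$$\mathbf E_{\Lambda\sim\theta_1}\big[\mathbf{Var}_{\theta_2}(Y\mid\Lambda)\big]\le c/M\qquad\text{for all feasible }\theta_1,\theta_2. \tag{V}$$

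That is, the votes $\Lambda$ must leave almost no doubt about the label $Y$. This is unlikely when functions rarely vote together. In two of the four applications in [1], fewer than 2% of the examples receive more than one vote.

Some hypothesis is needed, because the distribution of the votes may not determine the parameters. It is natural to hope that this is the only obstacle, and later work indeed replaces (V) with checkable sufficient conditions for identifiability [2, 3]. We show that the hope fails, both statistically and computationally.

Our examples use two ingredients from the figures of [1]: functions that vote for one class only, and *exclusive* dependencies. Each function is 80–90% accurate when it votes alone, the model is correctly specified, and the dependency graph is known. Most pairs of functions are known never to vote together, as with disjoint dictionaries.

**Summary of Contributions and Outline.** Section 3 defines this class of models. In Section 4 we construct identifiable members, with at most three votes per example, whose worst-case unlabeled sample complexity is doubly exponential in $m$. The construction also limits the number of hand labels that unlabeled data can save, and it shows that (V) cannot be relaxed by any unbounded factor if tied weights are allowed. In Section 5 we construct members that are statistically easy to learn from unlabeled data but computationally hard, under standard complexity assumptions. Section 6 shows that both results are sharp within the class: the worst exponent is $2^{\Theta(m)}$, and both obstacles disappear with two votes per example. Proofs are in the appendix.

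## 2 Related Work

*Weak supervision* has sample complexity guarantees beyond [1]. Ratner et al. [2] reduce estimation to matrix completion, test identifiability through a linear system, and obtain an $n^{-1/2}$ rate. They also stress the practical importance of one-sided sources. Fu et al. [3] use triplets of conditionally independent sources and prove a minimax lower bound of order $\sqrt{m/n}$. Our models fall outside the sufficient conditions of these papers. We know of no earlier lower bound for an identifiable data programming model that has an unbounded exponent, or that separates labeled from unlabeled data computationally.

*Latent class models* with dependent observations have a long history. Stanghellini and Vantaggi [4] characterize local identifiability for graphical models with one hidden binary variable. Oberski and Vermunt [5] treat class-independent pairwise interactions, which is the kind that exclusive dependencies create. For sparsely interacting crowd workers, Ma et al. [6] recover accuracies from their pairwise products. Our positive result for two votes is a variant of that approach.

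*Slow rates* are familiar in mixture models, where for univariate mixtures the exponent grows linearly with the number of components [7]. Our mixtures always have two components. We use repeated squaring, the classical way to make a Łojasiewicz exponent exponentially large; see Example 1 of Basu and Mohammad-Nezhad [8], whose theorem also gives our upper bound. Schulman and Srivastava [9] show that identifiable causal effects can be very badly conditioned.

*Computational hardness* is known for models with many hidden variables [10, 11]. Dörfler et al. [12] prove that deciding identifiability in linear causal models is hard, by programming equations into an observed distribution. We use the same general idea, but with one hidden bit, and we obtain hardness of prediction on instances promised to be well conditioned. The reduction uses exactly-one constraints [13] and isolation [14, 15].

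## 3 Label Models with Exclusive Dependencies

A labeling function $\lambda_i$ is *one-sided* if its only outputs are $0$ and a known sign $\sigma_i\in\{-1,1\}$. The votes on an example are then described by the set $A$ of functions that do not abstain. A *specification* lists the signs, gives a closed interval $I_i\subseteq[0.8,0.9]$ for each function, and assigns each pair of functions one of three types:

- *disjoint*: the two never vote together;
- *soft*: they have an exclusive dependency with an unknown weight $J_{ij}$;
- *free*: they have no dependency, and we set $J_{ij}=0$.

A *pattern* is a set $A$ containing no disjoint pair. The specification is *$k$-sparse* if all patterns have size at most $k$. On patterns $A$ and labels $Y\in\{-1,1\}$, the model is $\mu_\theta=\nu_\theta/Z$, where $Z$ normalizes and

$$\nu_\theta(A,Y)=\frac12\exp\Big(\sum_{i\in A}(\psi_i\sigma_iY+\phi_i)-\sum_{\{i,j\}\subseteq A}J_{ij}\Big).$$

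This is the factor graph of [1, Section 4] with the factors $\Lambda_iY$, $\Lambda_i^2$ and the exclusive factors. One-sidedness and disjointness correspond to infinite weights.

When $\lambda_i$ votes alone, it is correct with probability $\alpha_i=(1+\tanh\psi_i)/2$. The feasible set $\Theta$ is the box

$$\alpha_i\in I_i,\qquad \phi_i\in[-\log(20m),0],\qquad J_{ij}\in[0,1]\ \text{ for soft pairs}.$$

Write $p_\theta$ for the distribution of $A$. We call $\theta\in\Theta$ *identifiable* if no other parameter with $\alpha_i\in I_i$ for all $i$ gives the same $p_\theta$, even when its $\phi$ and soft weights may be arbitrary reals. A specification is identifiable if every $\theta\in\Theta$ is.

**What Unlabeled Data Reveal.** Put $t_i=\sigma_i\tanh\psi_i$ and $\beta_i=e^{\phi_i}\cosh\psi_i$. Let $\mathcal T$ be the box of feasible vectors $t$, so that $0.6\le|t_i|\le0.8$ on $\mathcal T$. Then

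$$\nu_\theta(A,Y)=\frac12\prod_{i\in A}\beta_i(1+Yt_i)\prod_{\{i,j\}\subseteq A}e^{-J_{ij}}. \tag{1}$$

Summing over $Y$ gives $\nu_\emptyset=1$ and

$$\nu_i=\beta_i,\qquad \nu_{ij}=\beta_i\beta_j(1+t_it_j)e^{-J_{ij}},\qquad \nu_{ijk}=T(t_i,t_j,t_k)\,\frac{\nu_{ij}\nu_{ik}\nu_{jk}}{\nu_i\nu_j\nu_k}, \tag{2}$$

where

$$T(x,y,z)=\frac{1+xy+xz+yz}{(1+xy)(1+xz)(1+yz)}.$$

For a 3-sparse specification, let $F(t)$ list the products $t_it_j$ over free pairs and the values $T(t_i,t_j,t_k)$ over patterns of size three. Lemma 1 in the appendix shows that $F(t)$ is exactly what unlabeled data reveal about $t$.

**Example 3.1.** Take three positive functions, where $\{1,2\}$ is free and the other two pairs are soft. Write $P=t_1t_2$, $S=t_1+t_2$ and $s=t_3$. Direct expansion gives

$$(1+P)\,T(t_1,t_2,s)-1=\frac{P(1-s^2)}{1+Ss+Ps^2}. \tag{3}$$

If $s$ is known, the data reveal $P$ and $S$, and hence the unordered pair $\{t_1,t_2\}$. When $t_1\ne t_2$, the order is a hidden bit. When $t_1=t_2$, moving them apart by $d$ at fixed $P$ changes $S$ by only $O(d^2)$, and a change of $O(d^2)$ in $s$ conceals the move. The first effect drives Section 5, and the second drives Section 4.

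**Learners.** A learner receives the specification, $n_u$ unlabeled examples from $p_\theta$, and $n_\ell$ labeled examples from $\mu_\theta$, all independent. It outputs a label $g(A)$ for each pattern and need not fit the model. Its *excess error* is $\mathbf P(g(A)\ne Y)$ minus the error of the Bayes rule.

With labels the problem is easy. If there are at most $5m$ patterns, as in all our lower bounds, taking the majority label on each pattern has expected excess error at most $\sqrt{5m/n_\ell}$. In every 3-sparse model, the labeled Fisher information is also at least $1/\mathrm{poly}(m)$ on all of $\Theta$. Both facts are part of Lemma 2.

## 4 Statistical Limits

Our first result trades labeled examples against unlabeled ones.

**Theorem 1.** *For all integers $D,B\ge1$ there is an identifiable 3-sparse specification, with $m=B(2D+4)$ functions and at most $5m$ patterns, that has the following property. If $0<\epsilon\le1/400$ and*

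$$n_\ell\le 10^{-7}\,\frac{B}{\epsilon^2},\qquad n_u\le\frac B8\,(20\epsilon)^{-2^{D+1}},$$

*then every learner has expected excess error at least $\epsilon$ for some $\theta\in\Theta$.*

With $B=1$ and no labels, the exponent of $1/\epsilon$ is $2^{m/2-1}$. For fourteen functions, excess error below $1/400$ requires more than $10^{82}$ unlabeled examples, while $10^7$ labeled examples suffice.

A few hand labels do not repair the problem. Fix $a$ and take $D=\Theta(\log\log m)$. Then for infinitely many $m$, a learner with $(m/\epsilon)^a$ unlabeled examples still needs $\Omega\big(m/(\epsilon^2\log\log m)\big)$ labels. This is within a factor $O(\log\log m)$ of what suffices with no unlabeled data.

The bound is a minimax one. It comes from parameters at which certain pairs of functions are almost equally accurate, and the intervals $I_i$ tell the learner which member of each pair is at least as accurate as the other.

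The same construction bounds the risk studied in [1]. For a feature $f$, let $l(w)=\mathbf E\log(1+e^{-wfY})+\rho w^2$.

**Corollary 1.** *Let $D\ge1$ and $0<\rho\le1$.*

*(a) For the specification of Theorem 1 with $B=1$, there is a $\{0,1\}$-valued function $f$ of the votes such that, for all large $n$, every estimator $\hat w$ based on $n$ unlabeled examples satisfies*

$$\sup_{\theta\in\Theta}\mathbf E\big[l(\hat w)-\min_w l(w)\big]\ge\frac{(8n)^{-1/2^D}}{1800}.$$

*(b) Let $\omega(M)\to\infty$. The same bound holds for an identifiable model, with duplicated functions and tied weights, that satisfies (V) with $c/M$ replaced by $\omega(M)\,c/M$.*

These models are correctly specified, their feasible sets are convex, and $Y$ is independent of $f$ given the votes. Condition (8) of [1] is phrased through an unbiased estimator, but its proof uses only the resulting bound on the Fisher information. We use it in that form, along the directions of $\Theta$. In this sense Theorem 2 of [1] tolerates no unbounded relaxation of (V), even for identifiable models and even if the rate is weakened to any fixed power of $n$.

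## 5 Computational Limits

One might respond by excluding badly conditioned parameters. Call $\theta$ *$K$-stable* if

$$\|t'-t\|_\infty\le K\,\|F(t')-F(t)\|_\infty\qquad\text{for all }t'\in\mathcal T.$$

Call a specification with a parameter $\theta\in\Theta$ *$K$-benign* if it is 3-sparse, has at most $5m$ patterns, has $I_i=[0.8,0.9]$ for all $i$, and $\theta$ is $K$-stable.

The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\delta_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta_0N})$.

**Theorem 2.** *There are absolute constants $K,c_0,\epsilon_0>0$ such that the following hold.*

*(a) With unlimited computation, $O(m^{12}/\epsilon^2)$ unlabeled examples and no labels give expected excess error at most $\epsilon$ on every $K$-benign instance.*

*(b) Unless NP = RP, no randomized polynomial-time learner without labels has expected excess error at most $0.01$ on every $K$-benign instance.*

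*(c) Under rETH, no learner that runs in time $O(2^{c_0m})$ and uses at most $c_0m$ labeled examples has expected excess error at most $\epsilon_0$ on every $K$-benign instance.*

On these instances an unrestricted learner needs no labels, while an efficient one needs $\Theta(m)$ under rETH. The cost of sampling from the factor graph plays no role: there are only $O(m)$ patterns, so likelihoods and gradients are easy to compute. The hardness comes entirely from the missing label.

Infinite weights are not needed for this hardness. Give the finite weight $4m$ to each disjointness factor and to each $(\sigma_i\Lambda_i-\Lambda_i^2)/2$, which penalizes a vote of the wrong sign. Since $e^{\psi_i}\le3$, the formerly forbidden states have total weight at most $9^me^{-4m}\le6^{-m}$, while $Z\ge1$. Parts (b) and (c) therefore carry over to these finite-weight models, with $0.01$ and $\epsilon_0$ replaced by any smaller constants.

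## 6 Upper Bounds

Within our class, neither the number of votes nor the growth of the exponent can be improved.

**Theorem 3.** *Suppose that the learner has $n$ unlabeled examples and no labels.*

*(a) For 2-sparse specifications, a polynomial-time learner has expected excess error $O(m^7/\sqrt n)$ at every identifiable $\theta\in\Theta$.*

*(b) For every identifiable 3-sparse specification, some learner has expected excess error at most $C'n^{-1/(2N)}$ on all of $\Theta$. Here $N=104^{4m+14}$, and $C'$ depends on the specification.*

Together, Theorems 1 and 3 show that the worst exponent of $1/\epsilon$, over identifiable 3-sparse specifications with at most $m$ functions, is $2^{\Theta(m)}$. Over identifiable 2-sparse specifications it is at most $2$.

## 7 Conclusion and Future Work

Identifiability does not make unlabeled data a substitute for labels. With exact exclusions and three votes per example, the worst-case sample complexity can be doubly exponential, and learning can be NP-hard even when few samples are needed.

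Our constructions are worst-case and use functions of low coverage. They do not apply to the independent, high-coverage setting of Theorem 1 of [1]. It remains open to find the constant in the exponent $2^{\Theta(m)}$, and to decide whether similar hardness holds for random overlap structures.

## A Supporting Lemmas

We first state four lemmas, which are proved in Appendix E. All specifications are 3-sparse, and $C$ denotes an absolute constant that may change between occurrences.

**Lemma 1.** *A parameter $\theta\in\Theta$ is identifiable if and only if no other $t'\in\mathcal T$ has $F(t')=F(t)$.*

**Lemma 2.** *Let $\theta\in\Theta$.*

1. *Every $\mu_\theta(A,Y)$ is at least $m^{-6}/C$, and the labeled Fisher information is at least $m^{-8}/C$ in every direction.*
2. *From $n$ unlabeled examples one can compute in polynomial time an $\hat F$ with $\mathbf E\|\hat F-F(t)\|_\infty\le Cm^6/\sqrt n$.*
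3. *The Bayes rule computed from any $\hat t\in\mathcal T$ has excess error at most $9\|\hat t-t\|_\infty$.*
4. *With $\Pi$ patterns, the majority label on each pattern has expected excess error at most $\sqrt{\Pi/n_\ell}$.*

**Lemma 3.** *Let $\nu,\nu'$ be positive weights on a finite set, with normalizations $p,p'$. Suppose that they agree outside a set $E$, and that $|\log(\nu/\nu')|\le\eta\le1$ on $E$. Then $\mathrm{KL}(p\|p')\le\eta^2p(E)$.*

Both lower bounds choose $\beta$ and $J$ in the same way. Suppose that there are at most $4m$ nonempty patterns, and that every soft pair joins two positive functions. Designate $B\ge1$ free pairs as *conflicts*. We require that each has $t_it_j\in[-0.49,-0.4]$, and that functions from different conflicts form disjoint pairs.

The *standard completion* of $t\in\mathcal T$ sets $\beta_i=1$ for the members of conflicts and $\beta_i=1/(10m)$ for all other functions, which we call *light*. It sets $J_{ij}=\log(1+t_it_j)$ on soft pairs.

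**Lemma 4.** *The standard completion lies in $\Theta$ and has these properties.*

1. *The weights $\nu_A$ depend on $t$ only through $F(t)$. Soft pairs have $\nu_{ij}=\beta_i\beta_j$.*
2. *The patterns containing a light function have total weight at most $1.2$, and $2.5B\le Z\le5B$.*
3. *The Bayes label of a conflict $\{i,j\}$ is the sign of $t_i+t_j$. The opposite label adds $|t_i+t_j|/Z$ to the excess error.*

## B Proof of Theorem 1 and Corollary 1

**The specification.** There are $B$ blocks, and functions in different blocks are disjoint. Each block has one negative function $q$ and the $2D+3$ positive functions

$$u_1,v_1,\ \dots,\ u_D,v_D,\ u_{D+1},\ r,\ r'.$$

Within a block:

- The free pairs are $\{q,u_1\}$, the pairs $\{u_j,v_j\}$, and the three pairs in $\{u_{D+1},r,r'\}$.
- The soft pairs are $\{u_j,u_{j+1}\}$ and $\{v_j,u_{j+1}\}$ for $j\le D$.
- All other pairs are disjoint.

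The patterns of size three are the sets $\{u_j,v_j,u_{j+1}\}$ and $\{u_{D+1},r,r'\}$, and there are no larger ones. Each block has $6D+9\le4(2D+4)$ nonempty patterns.

For $j\le D$, the intervals require $t_{u_j}\in[0.6,0.7]$ and $t_{v_j}\in[0.7,0.8]$. All other intervals are $I_i=[0.8,0.9]$.

**Identifiability.** The three products in $\{u_{D+1},r,r'\}$ determine these three positive coordinates. Suppose that $s=t_{u_{j+1}}$ has been determined. The vector $F$ contains $P=t_{u_j}t_{v_j}$ and the value of $T$ on $\{u_j,v_j,u_{j+1}\}$. The right side of (3) is strictly decreasing in $S=t_{u_j}+t_{v_j}$, so $S$ is determined. Since $t_{u_j}\le t_{v_j}$, both coordinates are determined.

By downward induction we reach $t_{u_1}$, and the product $t_qt_{u_1}$ then gives $t_q$. Thus $F$ is injective on $\mathcal T$, and Lemma 1 applies.

**Two versions of a block.** Let $d=20\epsilon\le0.05$. In version 0, all positive functions have $t_i=0.7$, and $t_q=-(0.7-d)$. In version 1,

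$$t_q=-0.7,\qquad t_{u_j}=0.7-d_j,\qquad t_{v_j}=\frac{0.49}{0.7-d_j},\qquad t_r=t_{r'}=0.7.$$

Here $d_1=d$, and each $d_{j+1}$ is chosen so that $T$ has the same value on $\{u_j,v_j,u_{j+1}\}$ in both versions. We claim that this is possible with $0<d_{j+1}<d_j^2$.

Write $\delta=d_j\le0.05$ and $u=0.7-\delta$. Then $P=0.49$ and $S=1.4+\delta^2/u$. By (3), we need $s=0.7-d_{j+1}$ to satisfy

$$W(s):=\frac{(1+0.7s)^2+s\delta^2/u}{1-s^2}=\frac{1.49^2}{0.51}.$$

At $s=0.7$, the left side is larger than the right. At $s=0.7-\delta^2$, its denominator exceeds $0.51$, and its numerator is at most

$$(1.49-0.7\delta^2)^2+1.1\delta^2\le1.49^2-2\delta^2+1.1\delta^2<1.49^2.$$

The intermediate value theorem proves the claim. Both versions are feasible, and

$$d_{D+1}\le d^{2^D}.$$

For $\tau\in\{0,1\}^B$, use version $\tau_b$ in block $b$. Let $\theta_\tau$ be the standard completion, with the pairs $\{q,u_1\}$ as conflicts. The sum $t_q+t_{u_1}$ equals $d$ in version 0 and $-d$ in version 1. By Lemma 4, the Bayes label of the $b$th conflict encodes $\tau_b$, and a mistake there costs at least $d/(5B)$.

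**Divergences.** Let $\tau,\tau'$ differ in one block. By Lemma 4, the nonempty patterns of that block have probability at most $(2.6+1.2)/(2.5B)\le2/B$.

The two versions have the same $F$, except on $\{u_{D+1},r\}$, $\{u_{D+1},r'\}$ and $\{u_{D+1},r,r'\}$. By (2), only the weights of these three patterns change. They are proportional to $1+0.7t_{u_{D+1}}$ or to $1.49+1.4t_{u_{D+1}}$, so their logarithms change by at most $d_{D+1}$. Lemma 3 gives

$$\mathrm{KL}(p_{\theta_\tau}\|p_{\theta_{\tau'}})\le 2d^{2^{D+1}}/B.$$

For labeled examples we use (1). Each $t_i$ changes by at most $1.1d$. Hence each $\log(1+Yt_i)$ changes by at most $5.5d$, and each $J_{ij}$ by at most $1.3d$. A pattern has at most three functions and two soft pairs, so its log weight changes by at most $20d\le1$. Lemma 3 gives

$$\mathrm{KL}(\mu_{\theta_\tau}\|\mu_{\theta_{\tau'}})\le800d^2/B.$$

**Conclusion.** Under the assumed bounds on $n_u$ and $n_\ell$, the two full samples have divergence at most $1/4+1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

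We finish with Assouad's argument. For uniformly random $\tau$, the learner mislabels each conflict with probability at least $1/4$. Its expected excess error, averaged over $\tau$, is therefore at least

$$B\cdot\frac14\cdot\frac d{5B}=\epsilon.\qquad\square$$

**Proof of Corollary 1.** For (a), let $f$ indicate the pattern $\{q,u_1\}$. Take $d=(8n)^{-1/2^{D+1}}$, which is at most $0.05$ for large $n$. In the two versions, $\mathbf E[fY]=\pm d/Z$ with $Z\le5$. Hence $|l'(0)|\ge d/10$. Since $l''\le\frac14+2\rho\le\frac94$, we get $l(0)-\min l\ge d^2/450$.

If $\hat w\,\mathbf E[fY]\le0$, convexity gives $l(\hat w)\ge l(0)$. By the testing bound above, this event has probability at least $1/4$ in one of the two versions. The expected excess risk in that version is at least $d^2/1800$.

For (b), let $2c_1>0$ be the information bound from Lemma 2. Replace every function by $R$ identical copies, joined by *similar* dependencies of infinite weight. Replace every factor by $R$ copies, each with $1/R$ of the original weight. The feasible set remains convex and the family of distributions is unchanged, so identifiability and (a) persist.

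A unit direction in the new feasible set is $(x,\dots,x)/\sqrt R$ for a unit vector $x$. Its sufficient statistic is $\sqrt R$ times the old one, so we may take $c=Rc_1$. Counting the factors of infinite weight too, $R\le M\le CRm^2$. Thus $c/M\ge c_1/(Cm^2)$ for every $R$. The left side of (V) is at most $1$, so it is at most $\omega(M)c/M$ once $R$ is large. $\square$

## C Proof of Theorem 2

For part (a), let $\hat t$ minimize $\|F(\cdot)-\hat F\|_\infty$ over $\mathcal T$. Then $\|F(\hat t)-F(t)\|_\infty\le2\|\hat F-F(t)\|_\infty$. Stability and Lemma 2 bound the expected excess error by $CKm^6/\sqrt n$.

Parts (b) and (c) share one reduction.

**From circuits to clauses.** A *clause* is a triple of literals on distinct variables, and it is satisfied when exactly one literal is true. Start with a circuit of AND and NOT gates whose output is an AND gate. Represent NOT gates by negated literals. Replace each gate $z=x\wedge y$ by

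$$(z,z_1,\neg x),\qquad(z,z_2,\neg y),\qquad(z_1,z_2,z_3),$$

where $z_1,z_2,z_3$ are new variables. These clauses say that $z+z_1=x$, $z+z_2=y$ and $z_1+z_2+z_3=1$. For every $x,y$ they have exactly one solution, and it has $z=x\wedge y$.

Finally, require the output variable $o$ to be true. The resulting system has linear size, and its solutions correspond bijectively to the satisfying inputs of the circuit.

**The specification.** The positive functions are $r_1,r_2,r_3,r_4$, a function $a_L$ for each literal $L$, and a function $b$ for each occurrence of a literal in a clause. There is also a negative function $q_x$ for each variable $x$. All intervals are $[0.8,0.9]$.

The free pairs are:

- the three pairs in $\{r_1,r_2,r_3\}$, together with $\{r_1,r_4\}$ and $\{r_2,a_o\}$;
- $\{a_x,a_{\neg x}\}$ and $\{a_x,q_x\}$, for each variable $x$;
- $\{b,a_{\neg L}\}$, whenever $b$ is an occurrence of $L$.

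The soft pairs are all pairs $\{r_4,a_L\}$ and the three pairs of occurrences within each clause. All other pairs are disjoint.

The patterns of size three are $\{r_1,r_2,r_3\}$, the sets $\{a_x,a_{\neg x},r_4\}$, and the clauses. There are no larger patterns. With $n_1$ variables and $n_2$ clauses, we have $m=4+3n_1+3n_2$. There are $5+4n_1+6n_2$ patterns of size two and $1+n_1+n_2$ of size three, so at most $4m$ patterns are nonempty.

**The planted parameter.** Suppose that the system has a unique solution $\xi$. Define $t=t(\xi)$ as follows:

- $t_{r_i}=0.7$ for each $i$;
- $t_{a_L}=0.8$ if $L$ is true under $\xi$, and $0.6$ otherwise;
- $t_b=t_{a_L}$ for each occurrence $b$ of $L$;
- $t_{q_x}=-t_{a_{\neg x}}$.

Every coordinate of $F(t)$ can be written down without knowing $\xi$. The products are $0.49$ among the $r_i$, $0.56$ on $\{r_2,a_o\}$, $-0.48$ on $\{a_x,q_x\}$, and $0.48$ on the other free pairs. By the symmetry of $T$, its values on the three kinds of triples are $T(0.7,0.7,0.7)$, $T(0.8,0.6,0.7)$ and $T(0.8,0.6,0.6)$.

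For a nonempty set $U$ of variables, let $\theta_U$ be the standard completion with conflicts $\{a_x,q_x\}$, $x\in U$. By Lemma 4, the distribution $p_{\theta_U}$ has rational probabilities that are computable from the circuit and $U$ in polynomial time. We can therefore sample it, with negligible error, without knowing $\xi$.

On the other hand, $t_{a_x}+t_{q_x}=\pm0.2$, with the plus sign exactly when $x$ is true. So the Bayes label of the conflict for $x$ reveals $\xi_x$, and a mistake there costs at least $0.04/|U|$.

**Stability.** Let $t'\in\mathcal T$ and $\eta=\|F(t')-F(t)\|_\infty$. Since $\|t'-t\|_\infty\le0.2$, we may assume that $\eta$ is below a small absolute constant. All implied constants below are absolute.

The three products in $\{r_1,r_2,r_3\}$ put these coordinates of $t'$ within $O(\eta)$ of $0.7$. The next two free pairs give $t'_{r_4}=0.7+O(\eta)$ and $t'_{a_o}=0.8+O(\eta)$.

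Fix a variable $x$ and apply (3) to $\{a_x,a_{\neg x},r_4\}$. Both sides of (3) exceed $0.04$ throughout $\mathcal T$, so solving for $S$ gives

$$t'_{a_x}+t'_{a_{\neg x}}=1.4+O(\eta),\qquad t'_{a_x}t'_{a_{\neg x}}=0.48+O(\eta).$$

The polynomial $z^2-1.4z+0.48$ has the simple roots $0.6$ and $0.8$. Hence the two coordinates are within $O(\eta)$ of these roots, in some order.

These orders define an assignment $\xi'$ in which $o$ is true. The remaining free pairs then give $\|t'-t(\xi')\|_\infty=O(\eta)$. At $t(\xi')$, the value of $T$ on a clause depends only on its number of true literals:

| True literals | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $T$, to three decimals | 0.827 | 0.779 | 0.724 | 0.662 |

These values are distinct and $T$ is Lipschitz. For small $\eta$, every clause must therefore have exactly one true literal under $\xi'$. Uniqueness gives $\xi'=\xi$, so $\|t'-t\|_\infty=O(\eta)$. Thus every $\theta_U$ is $K$-benign for an absolute constant $K$.

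**Part (b).** Valiant and Vazirani [14] show that NP = RP if a randomized polynomial-time algorithm can find the satisfying input of every uniquely satisfiable circuit.

Suppose that the learner in (b) exists. For each variable $x$, run it on samples from $p_{\theta_U}$ with $U=\{x\}$. A wrong label on the conflict costs at least $0.04$, so it occurs with probability at most $1/4$. The majority of $O(\log m)$ runs per variable recovers $\xi$ with high probability. We cut off each run at the learner's time bound and check the final assignment against the circuit.

**Part (c).** We use two published results. First, rETH implies that for some $\delta_1>0$, no randomized $O(2^{\delta_1N})$-time algorithm decides 3-SAT under the promise of at most one solution [15]. Second, for every $\gamma>0$, a 3-CNF on $N$ variables can be rewritten in time $2^{\gamma N}\mathrm{poly}(N)$ as a disjunction of at most $2^{\gamma N}$ 3-CNFs on the same variables, each with $O_\gamma(N)$ clauses [16].

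Take $\gamma=\delta_1/2$. A unique solution of the original formula is the unique solution of one of the sparse formulas. So there is a $\delta>0$ with the following property: no randomized $O(2^{\delta s})$-time algorithm solves every uniquely satisfiable 3-CNF of size $s$ with probability at least $1/3$. Here size means the number of variables plus clauses.

Given such a formula, build the specification above, with $m\le Cs$, and let $U$ contain all variables. Suppose that the learner in (c) exists. Draw the patterns of its labeled examples from $p_{\theta_U}$, and run it with each of the at most $2^{c_0m}$ possible label vectors. We can couple this experiment with a true labeled sample, so that one of the runs receives the true labels.

In that run, the expected fraction of mislabeled conflicts is at most $25\epsilon_0$. With probability at least $1/2$, the fraction is at most $50\epsilon_0$. For each run, read an assignment from the labels of the conflicts, and test every assignment within relative Hamming distance $50\epsilon_0$ of it. This finds $\xi$ with probability at least $1/3$, in time

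$$2^{c_0m}\big(2^{c_0m}+2^{H(50\epsilon_0)m}\big)\,\mathrm{poly}(m),$$

where $H$ is the binary entropy. For small enough $c_0$ and $\epsilon_0$, this is $O(2^{\delta s})$, a contradiction. $\square$

## D Proof of Theorem 3

**Part (a).** Let $x_i=\log|t_i|$, which ranges over a box. For each free pair, clip $|\hat F_{ij}|$ to $[0.36,0.64]$ and let $\hat y_{ij}$ be its logarithm. Then

$$|\hat y_{ij}-x_i-x_j|\le3\|\hat F-F(t)\|_\infty.$$

Choose $\hat x$ in the box to minimize $\max|\hat y_{ij}-\hat x_i-\hat x_j|$ over free pairs. This is a linear program. The error $e=\hat x-x$ satisfies $|e_i+e_j|\le\eta$ on every free pair, where $\eta=6\|\hat F-F(t)\|_\infty$.

We claim that $\|e\|_\infty\le m\eta$. Otherwise two consecutive values in the sorted list $0,|e_1|,\dots,|e_m|$ differ by more than $\eta$. So there is a $\tau\ge0$ such that no $|e_i|$ lies in $(\tau,\tau+\eta]$, and some $|e_i|$ exceeds $\tau+\eta$. Let $z_i=\operatorname{sign}(e_i)$ if $|e_i|>\tau$, and $z_i=0$ otherwise.

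If $\{i,j\}$ is free and $z_i\ne0$, then $e_j$ has the opposite sign to $e_i$, and $|e_j|>\tau$. Thus $z_i+z_j=0$ on every free pair. For small $\delta>0$, the point $x+\delta z$ lies in the box, because every changed coordinate moves toward $\hat x$. This point differs from $x$ and has the same $F$, which contradicts Lemma 1.

The claim gives $\|\hat t-t\|_\infty\le6m\|\hat F-F(t)\|_\infty$, and Lemma 2 finishes the proof.

**Part (b).** We use Theorem 1 of [8]. Let $X\subset\mathbb R^k$ be closed, bounded and semialgebraic, and let $f,g:X\to\mathbb R$ be continuous with $f^{-1}(0)\subseteq g^{-1}(0)$. Suppose that $X$ and the graphs of $f$ and $g$ are defined by quantifier-free formulas in polynomials of degree at most $d$, where $d\ge2$. Then $|g|^N\le C''|f|$ on $X$, for some constant $C''$ and some $N\le(8d)^{2(k+7)}$.

Take

$$X=\mathcal T\times\mathcal T,\qquad f=\|F(t)-F(t')\|_\infty,\qquad g=\|t-t'\|_\infty.$$

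Identifiability and Lemma 1 give the inclusion of zero sets. Each coordinate of $F$ is a ratio of polynomials of degree at most six, with a positive denominator. Clearing denominators describes the graph of $f$ in degree at most $13$. Since $k=2m$ and $g\le1$, the inequality holds with $N=104^{4m+14}$.

For the estimator $\hat t$ from the proof of Theorem 2(a), Jensen's inequality gives

$$\mathbf E\|\hat t-t\|_\infty\le\big(2C''\,\mathbf E\|\hat F-F(t)\|_\infty\big)^{1/N}.$$

Lemma 2 completes the proof. $\square$

## E Proofs of Lemmas

**Proof of Lemma 1.** The distribution $p_\theta$ determines every $\nu_A=p_\theta(A)/p_\theta(\emptyset)$. By (2), it therefore determines $F(t)$. Given $t$, it also determines $\phi$ and $J$.

Conversely, suppose that $F(t')=F(t)$. Choose $\phi'$ to match the weights of singletons and $J'$ to match the weights of soft pairs. By (2), the weights of free pairs and of triples then match as well. $\square$

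**Proof of Lemma 2.** *Part 1.* By (1), each $\nu(A,Y)$ lies between $m^{-3}/C$ and $C$. There are at most $(m+1)^3$ patterns, so $\mu_{\min}:=\min\mu_\theta(A,Y)\ge m^{-6}/C$.

The Fisher information in a unit direction $x$ is the variance of $G=x^Th$, where $h$ lists the factors with unknown weights. The function $G$ vanishes on the empty pattern. Its values on a singleton are $\pm x_{\psi_i}+x_{\phi_i}$. Its value on a soft pair is the sum of the two singleton values minus $x_{J_{ij}}$. Hence $\max|G|\ge\|x\|_\infty/3\ge1/(Cm)$, and

$$\mathbf{Var}(G)\ge\tfrac12\mu_{\min}\max|G|^2\ge m^{-8}/C.$$

*Part 2.* The empirical distribution satisfies $\mathbf E\|\hat p-p_\theta\|_\infty\le\mathbf E\|\hat p-p_\theta\|_2\le n^{-1/2}$. By (2), each $1+t_it_j$ on a free pair and each value of $T$ is a ratio of products involving at most eight pattern probabilities. All coordinates of $F$ lie in $[-100,100]$.

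Substitute $\hat p$ into these ratios, clip the resulting coordinates to $[-100,100]$, and use $0$ where a ratio is undefined. If $\|\hat p-p_\theta\|_\infty\le\mu_{\min}/2$, the error is at most $C\|\hat p-p_\theta\|_\infty/\mu_{\min}$. Otherwise the same bound follows from clipping.

*Part 3.* We have $\mathbf E[Y\mid A]=\tanh\big(\sum_{i\in A}\operatorname{artanh}t_i\big)$. Replacing $t$ by $\hat t$ changes this by at most $(3/0.36)\|\hat t-t\|_\infty$. If its sign changes, that amount also bounds $|\mathbf E[Y\mid A]|$, which is the conditional excess error on $A$.

*Part 4.* Let $\Delta(A)=\mu_\theta(A,1)-\mu_\theta(A,-1)$, and let $\hat\Delta$ be its empirical version. The excess error is at most $\sum_A|\hat\Delta(A)-\Delta(A)|$. Its expectation is at most $\sum_A\sqrt{p_\theta(A)/n_\ell}\le\sqrt{\Pi/n_\ell}$. $\square$

**Proof of Lemma 3.** Let $g=\log(\nu/\nu')$. Since $g+e^{-g}-1\le g^2$ for $|g|\le1$,

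$$\mathrm{KL}(p\|p')=\mathbf E_pg+\log\mathbf E_pe^{-g}\le\mathbf E_p[g+e^{-g}-1]\le\eta^2p(E).\qquad\square$$

**Proof of Lemma 4.** On $\mathcal T$ we have $1.25\le\cosh\psi_i\le5/3$. Hence $\phi_i=\log(\beta_i/\cosh\psi_i)$ lies in $[-\log(20m),0]$. On soft pairs, $J_{ij}\in[\log1.36,\log1.64]\subset[0,1]$. So the completion is feasible, and part 1 follows from (2).

By (1), a pattern containing a light function has weight at most $3/(10m)$. There are at most $4m$ such patterns, so their total weight is at most $1.2$. The other patterns are the empty set, $2B$ singletons of weight $1$, and $B$ conflicts of weight between $0.51$ and $0.6$. Therefore $2.5B\le Z\le2.2+2.6B\le5B$.

Finally, on a conflict $A=\{i,j\}$, equation (1) gives $\mu_\theta(A,1)-\mu_\theta(A,-1)=(t_i+t_j)/Z$, which proves part 3. $\square$
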